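# Simplicity and Likelihood: How Much Re-Grouping Is Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Schmeidler axiomatize the ranking of theories by log-likelihood less a fixed complexity penalty. They use richness conditions together with a re-grouping axiom, which compares two ways of splitting the same observations into two databases. We drop richness and ask how many databases are needed to guarantee the additive form on every finite set of databases. For two theories, splits into two databases suffice if there are at most two types of observations. With three types, splits into three are needed and suffice. With four or more types, no bounded number suffices. For $m\ge2$ theories and $n\ge1$ types, cancellation axioms of bounded length suffice if and only if $(m-1)(n+1)\le4$. As a by-product, a simple game with three types of voters is weighted if and only if it is 3-trade robust, while with four types no bounded order of trade robustness suffices.

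## 1 Introduction

A reasoner who chooses among theories has to weigh fit against simplicity. A familiar way to do so is to rank theory $a$, given a database $I$, by

$$w(a)+\sum_x I(x)\,v(a,x). \tag{1}$$

Here $I(x)$ counts the observations of type $x$, the sum is read as a log-likelihood, and $-w(a)$ is a penalty for complexity.

Gilboa and Schmeidler (2007, 2010) derive (1) from axioms. The central one is *re-grouping*. If two laboratories both favor one theory, it should be impossible to redistribute their observations so that both favor its rival. The derivation also uses two richness conditions, Diversity and Solvability. These are not implied by (1). For instance, both fail when a complex theory gains on a simple one with every observation, and the only question is when it has gained enough.

Why should the axiom speak of two laboratories? Suppose that three types of observations earn a complex theory 3, 4 and 5 points against a simple one, and that its penalty is 15 points. Exactly four databases are on the borderline:

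$$(2,1,1),\qquad (5,0,0),\qquad (1,3,0),\qquad (0,0,3).$$

Let the reasoner keep the simple theory at the first, adopt the complex one at the other three, and follow the score elsewhere. No two laboratories can catch her in an inconsistency, but three can. If each observes $(2,1,1)$, all keep the simple theory. The same twelve observations can be divided into the other three databases, and then all adopt the complex one.

We ask whether some fixed number of laboratories always suffices. For two theories and $n$ types of observations, the smallest sufficient number turns out to be

| $n$ | 1 | 2 | 3 | $\ge 4$ |
|---|---|---|---|---|
| laboratories | 2 | 2 | 3 | none suffices |

Here "suffices" means that (1) fits the reasoner's rankings on every finite set of databases. No richness or Archimedean condition is assumed. We also determine all numbers of theories and types for which cancellation axioms of bounded length suffice.

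It is classical that cancellation conditions of *all* lengths characterize linear representations on finite sets (Kraft, Pratt and Seidenberg, 1959; Scott, 1964). In threshold logic and voting theory they are known as asummability and trade robustness (Elgot, 1961; Taylor and Zwicker, 1992). Taylor and Zwicker (1995) showed that no bounded length suffices when the dimension may grow, and Han (2026) obtains the asymptotics of the logarithm of the length required. Our question keeps the dimension fixed and lets the number of observations grow.

The closest work is Freixas, Freixas and Kurz (2017), on complete simple games with few types of voters. They show that trades of length two suffice for two types and do not suffice for three. So the first two entries of our table, and the lower bound in the third, are essentially known. For three types they verify by enumeration that length three suffices up to 15 voters, leaving the general case open. We prove it, and we allow ties. We know of no earlier example in which the number of types is fixed and the shortest trade is arbitrarily long.

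Two related results concern orders rather than rankings of theories. Evans et al. (2001) show that every totally ordered commutative monoid with two generators is a quotient of an ordered free one. Beluhov (2026) shows that every translation-invariant strict total order on a finite three-dimensional grid comes from a linear function. Like him, we argue by shrinking an obstruction of minimal volume. Our reasoner, however, reveals only on which side of one threshold each database lies, and the example above shows that the direct analogue of his theorem fails.

Section 2 states the results and Section 3 discusses them. The proofs are in the appendix.

## 2 Model and Results

Let $\mathbb X$ be a set of $n\ge1$ types of observations and $\mathbb A$ a set of $m\ge2$ theories, both finite. The set of databases is $\mathbb D=\mathbb Z_+^{\mathbb X}$. A *family* assigns to each $I\in\mathbb D$ a relation $\succsim_I$ on $\mathbb A$, with strict part $\succ_I$.

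A pair $(v,w)$ *represents* the family on $E\subset\mathbb D$ if, for every $I\in E$, the relation $\succsim_I$ ranks theories by (1). The family is *finitely representable* if on each finite $E$ it is represented by some pair, which may depend on $E$. This says that no finite body of evidence about the reasoner refutes (1).

**A1 Order:** Each $\succsim_I$ is complete and transitive.

**A2($k$) Re-Grouping of Order $k$:** Suppose that $j\le k$ and $I_1+\dots+I_j=J_1+\dots+J_j$. If $a\succsim_{I_i}b$ and $b\succsim_{J_i}a$ for all $i$, then none of these comparisons is strict.

**A3 Archimedean Axiom:** If $b\succ_J a$ and $a\succsim_{J+I}b$, then for each $K\in\mathbb D$ we have $a\succ_{K+jI}b$ for some positive integer $j$.

A1, A2(2) and A3 are the first three axioms of Gilboa and Schmeidler. Every A2($k$) is necessary for finite representability, as one sees by summing (1) over the two splits. We use A3 only to show that it does not help.

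**Theorem 1** *Let $m=2$.*

*(i) If $n\le2$, a family is finitely representable if and only if it satisfies A1 and A2(2).*

*(ii) If $n=3$, a family is finitely representable if and only if it satisfies A1 and A2(3). Axioms A1, A2(2) and A3 do not suffice.*

*(iii) If $n\ge4$, then for every $k\ge3$ some family satisfies A1, A2($k$) and A3 but violates A2($k+1$).*

The positive parts follow from a local statement, which also applies when the supply of each type of observation is limited. A *box* is a product of finite intervals of integers.

**Theorem 2** *Let $m=2$ and $n\le3$, and let $Q\subset\mathbb D$ be a box. Suppose that A1 and A2($\max\{2,n\}$) hold when all the databases $I$, $I_i$, $J_i$ in them are restricted to $Q$. Then some $(v,w)$ represents the family on $Q$.*

With more theories, an inconsistency may involve several pairs. Call a list of comparisons $a_i\succsim_{I_i}b_i$, with $a_i\ne b_i$, *balanced* if the following holds for each theory: it appears equally often on the left and on the right, and the databases of its left appearances have the same sum as those of its right appearances.

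**CA($l$) Cancellation:** No balanced list of at most $l$ comparisons contains a strict one.

This too is necessary for finite representability. CA($2k$) implies A2($k$), and for two theories they are equivalent.

**Theorem 3** *If $(m-1)(n+1)\le4$, a family is finitely representable if and only if it satisfies A1 and CA(6). If $(m-1)(n+1)>4$, then for every $l$ some family satisfies A1, CA($l$) and A3 but is not finitely representable.*

The number $(m-1)(n+1)$ counts the parameters of (1) once one theory's score is normalized to zero.

## 3 Discussion

### 3.1 From Finite Sets to All Databases

Finite representability has a standard global meaning, which we record for completeness.

**Proposition 1** *Let $m=2$. A family is finitely representable if and only if it is represented on $\mathbb D$ by at most $n+1$ criteria of the form (1), applied lexicographically. If, in addition, one theory is strictly preferred at all but finitely many databases, a single criterion suffices.*

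The last sentence covers the case in which a complex theory wins given enough data of any kind. There, with at most three types, A1 and A2(3) characterize (1) exactly.

### 3.2 Other Axioms

One might hope that axioms other than re-grouping do better with four types. Fix two theories $a,b$. Call an axiom *elementary* if it has the form "for all databases $I_1,\dots,I_r$, $\Phi$", where $\Phi$ is a Boolean combination of statements $T=T'$, $a\succsim_Tb$ and $b\succsim_Ta$. Here $T$ and $T'$ are sums of the variables, with repetitions allowed. A1 and A2($k$) are of this kind. The following is in the spirit of Scott and Suppes (1958).

**Proposition 2** *Let $m=2$ and $n\ge4$. Any finite list of elementary axioms that holds for all families of the form (1) also holds for some family that satisfies A1 and A3 and is not finitely representable.*

### 3.3 Weighted Voting

A simple game is *$k$-trade robust* if no $j\le k$ winning coalitions can exchange members so that all become losing. It has *at most $t$ types* if the voters can be divided into $t$ classes so that winning depends only on the number of members from each class.

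**Corollary** *A simple game with at most three types is weighted if and only if it is 3-trade robust. For every $k\ge3$, some simple game with at most four types is $k$-trade robust but not $(k+1)$-trade robust.*

## 4 Appendix: Proofs and Related Analysis

### 4.1 Basic results

For two theories satisfying A1, let $\sigma(I)$ be $1$, $0$ or $-1$ according as $a$ is strictly preferred, tied with $b$, or strictly dispreferred at $I$. A representation is then an affine function whose sign is $\sigma$.

Write $[P]$ for the indicator function of a point $P$. A *relation* is a finitely supported real function $z=\sum z(P)[P]$ with $\sum z(P)=0$ and $\sum z(P)P=0$. Its *length* is $\frac12\sum|z(P)|$. A relation is a *reversal* if $z(P)\sigma(P)\ge0$ for all $P$, with at least one strict inequality. Thus A2($k$) says that there is no integer-valued reversal of length at most $k$.

By Motzkin's theorem of the alternative, $\sigma$ is the sign of an affine function on a finite set if and only if that set supports no reversal. We also use the following result.

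**Howe's Theorem** (Scarf, 1985) *Suppose that a three-dimensional polytope has integer vertices and contains no other points of $\mathbb Z^3$. Then some affine function with integer coefficients maps its vertices onto $\{0,1\}$.*

Say that a relation $y$ *agrees* with $z$ if $y(P)z(P)\ge0$ for all $P$.

**Lemma 1:** Let $z$ be a reversal with support $S$, and let $K$ be a point.

(i) If $z=z'+z''$, where $z'$ and $z''$ are relations on $S\cup\{K\}$ that agree with $z$, then one of them is a reversal.

(ii) If some relation on $S\cup\{K\}$ is not a multiple of $z$, then some reversal on $S\cup\{K\}$ agrees with $z$ and vanishes at a point of $S$.

**Proof:** (i) Both summands satisfy the weak inequalities on $S$. If $K\notin S$ and $z'(K)\sigma(K)\ne0$, take the summand for which this product is positive. Otherwise both satisfy all the weak inequalities, and one inherits a strict inequality from $z$.

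(ii) Consider the plane spanned by $z$ and the other relation. Its members that agree with $z$ form a cone with $z$ in its interior. The cone is pointed, since a relation supported on the single point $K$ is zero. So $z$ is a sum of two members of its boundary, each of which vanishes somewhere on $S$. Apply (i). $\square$

### 4.2 Proof of Theorem 2

Call a relation *short* if it is integer-valued and has length at most $\max\{2,n\}$. Assume, to the contrary, that $Q$ supports a reversal but no short reversal.

The strategy is to take a smallest reversal and list a few points, each of which would yield a short or a smaller reversal if it belonged to $Q$. We then show that $n$ coordinates cannot keep all these points out of $Q$.

#### 4.2.1 Step 1: A smallest reversal

The *size* of a nonzero relation is the pair $(d,V)$, where $d$ is the dimension of the convex hull of its support and $V$ is the $d$-dimensional volume of that hull. Order sizes lexicographically. Choose a reversal $z$ on $Q$ of least size $(d,V)$ and, subject to this, with minimal support $S$. Let $R$ be the convex hull of $S$. All integer points of $R$ belong to $Q$.

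By Lemma 1(ii), every relation on $S$ is a multiple of $z$. Hence $|S|=d+2$, and every proper subset of $S$ is affinely independent. We note also that a relation supported in $R$ has smaller size than $z$ if its support omits a vertex of $R$.

We may replace $(z,\sigma)$ by $(-z,-\sigma)$. So there are two cases: either $z$ has exactly one negative coefficient, or it has at least two coefficients of each sign.

Say that a coordinate *excludes* a point if that coordinate of the point lies outside the corresponding interval of $Q$.

#### 4.2.2 Step 2: One negative coefficient

Here $R$ is a simplex with vertices $P_1,\dots,P_{d+1}$, and $\sigma(P_i)\ge0$ for all $i$. Write $\alpha(K)$ for the barycentric coordinates of $K$. Call the integer points of $R$ other than its vertices *centers*. The remaining point of $S$ is a center.

**Lemma 2:** Every center $C$ has $\alpha_i(C)>0$ for all $i$, and $\sigma(C)\le0$. If $\sigma(C)=0$, then $\sigma(P_i)>0$ for some $i$.

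**Proof:** For the center in $S$ this holds because $z$ is a reversal. For another center $C$, Lemma 1(ii) gives a reversal on $S\cup\{C\}$ that agrees with $z$ and omits a point of $S$. By minimality it omits no vertex. So it has positive coefficients at all the vertices and a negative one at $C$, and the claims follow. $\square$

**Lemma 3:** There are centers $C,C'$, possibly equal, such that all entries of $\gamma=\alpha(C)+\alpha(C')$ lie in $(0,1)$. In particular $d\ge2$.

**Proof:** Suppose that every pair of centers has $\gamma_i>1$ for some $i$. For that $i$, the point $C+C'-P_i$ has positive barycentric coordinates, so it is again a center. Fix a center $C$. By induction, for every $j\ge1$ some center has coordinates congruent to $j\alpha(C)$ modulo 1. This is impossible when $j$ is a common denominator of $\alpha(C)$.

So some pair has $\gamma_i\le1$ for all $i$. If $\gamma_i=1$, then $C+C'-P_i$ is an integer point on a facet of $R$, and hence a vertex by Lemma 2. Then $\gamma$ has only two nonzero entries, so $d=1$. By Lemma 2, $[P_1]+[P_2]-[C]-[C']$ is a short reversal, a contradiction. Finally, $d\ge2$ because the entries of $\gamma$ sum to 2. $\square$

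Fix such $C$ and $C'$. Define
$$Y_i=C+C'-P_i\qquad\text{and, if } d=3,\qquad Z_j=\sum_{i\ne j}P_i-C-C'.$$
The coordinates $\alpha(Y_i)$ are obtained from $\gamma$ by subtracting 1 from entry $i$. The coordinates $\alpha(Z_j)$ are obtained in the same way from $\gamma'=(1-\gamma_i)_i$.

**Lemma 4:** None of the points $Y_i$, $Z_j$ belongs to $Q$.

**Proof:** Suppose that $K=Y_i\in Q$. The short relation $[P_i]+[K]-[C]-[C']$ is not a reversal. Hence either $\sigma(K)<0$, or $\sigma(K)=\sigma(P_i)=\sigma(C)=0$. In the latter case $\sigma(P_h)>0$ for some $h\ne i$, by Lemma 2.

The segment $CK$ crosses the relative interior of the facet opposite $P_i$. This gives a relation that is positive at the vertices of that facet and negative at $C$ and $K$. In both cases it is a reversal. Its hull consists of two pyramids over the facet, of total volume
$$(\alpha_i(C)+1-\gamma_i)V=(1-\alpha_i(C'))V<V.$$
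This contradicts minimality.

Next suppose that $d=3$ and, say, $K=Z_4\in Q$. The short relation $[P_1]+[P_2]+[P_3]-[C]-[C']-[K]$ is not a reversal. Hence either $\sigma(K)>0$, or $\sigma$ vanishes at $K,P_1,P_2,P_3,C$. In the latter case $\sigma(P_4)>0$.

We have $\alpha(K)=(\gamma_1',\gamma_2',\gamma_3',-\gamma_4)$. Let $t=\min_{i\le3}\alpha_i(C)/\gamma_i'$, attained at $i=h$. Then
$$C=tK+\sum_i\big(\alpha_i(C)-t\alpha_i(K)\big)P_i$$
is a convex combination with positive weights on $K$ and $P_4$ and zero weight on $P_h$. In both cases it yields a reversal. That reversal lies in the simplex obtained from $R$ by replacing $P_h$ with $K$, whose volume is $\gamma_h'V<V$. $\square$

**Lemma 5:** (i) If $i\neq j$ and $\gamma_i+\gamma_j\ge1$, no coordinate excludes both $Y_i$ and $Y_j$.

(ii) If $d=3$ and any two of $\gamma_1,\gamma_2,\gamma_3$ sum to at least 1, no coordinate excludes both $Z_4$ and some $Y_i$ with $i\le3$.

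**Proof:** All these points are affine combinations of the vertices, so a coordinate that is constant on $Q$ excludes none of them. Rescale any other coordinate so that its interval is $[0,1]$, and let $u_i$ be its value at $P_i$. The reflection $u\mapsto1-u$ exchanges exclusion from above and from below.

(i) The values at $Y_i$ and $Y_j$ are $\gamma\cdot u-u_i$ and $\gamma\cdot u-u_j$. They differ by at most 1, so they cannot be excluded on opposite sides. Nor can both be negative, because $\gamma\cdot u\ge\min\{u_i,u_j\}$. By reflection, they cannot both exceed 1.

(ii) Take $i=1$. Since $Y_1+Z_4=P_2+P_3$, the two points cannot be excluded on the same side. By reflection, we may suppose that the value at $Y_1$ is negative and the value at $Z_4$ exceeds 1.

The first condition gives $\gamma_2u_2+\gamma_3u_3<1-\gamma_1$. As $\gamma_2,\gamma_3\ge1-\gamma_1$, it follows that $u_2+u_3<1$.

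The second says that $\gamma'\cdot(1-u)<1-u_4$, and so $\gamma_2'(1-u_2)+\gamma_3'(1-u_3)<\gamma_4$. Now $\gamma_1+\gamma_3\ge1$ implies $\gamma_2+\gamma_4\le1$, that is, $\gamma_2'\ge\gamma_4$. Likewise $\gamma_3'\ge\gamma_4$. Hence $u_2+u_3>1$, a contradiction. $\square$

We can now dispose of this case.

If $d=n=2$, any two entries of $\gamma$ sum to more than 1. By Lemma 5(i), two coordinates cannot exclude all of $Y_1,Y_2,Y_3$. This contradicts Lemma 4.

If $d=2$ and $n=3$, the point $K=P_1+P_2+P_3-C-C'$ has barycentric coordinates $\gamma'$, so it is a center. By Lemma 2, $[P_1]+[P_2]+[P_3]-[C]-[C']-[K]$ is a short reversal.

If $d=3$, both $\gamma$ and $\gamma'$ lie in $(0,1)^4$ and sum to 2. Exchanging them exchanges the $Y$'s and the $Z$'s, and the proof of Lemma 5 uses nothing else about them. For one of the two vectors, the second and third largest entries sum to at least 1. After this exchange, if needed, and a relabeling, Lemma 5 shows that each coordinate excludes at most one of $Y_1,Y_2,Y_3,Z_4$. There are only three coordinates, which contradicts Lemma 4.

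#### 4.2.3 Step 3: At least two coefficients of each sign

Now every point of $S$ is a vertex of $R$. By Lemma 1(ii) and minimality, $R$ contains no other integer points.

If $d=2$, the coefficients of $z$ are proportional in absolute value to the areas of the four triangles spanned by $S$. By Pick's theorem these areas are equal. So $z$ is a positive multiple of a short reversal.

Let $d=3$. By Howe's Theorem, $S$ lies in two adjacent lattice planes. No four of its points are coplanar, so three lie in one plane and two in the other. The three form a triangle with no other integer points, so its edges generate the lattice of integer vectors parallel to the planes. After scaling, and negating $(z,\sigma)$ if necessary,
$$z=r[P_1]+s[P_2]-(r+s)[C]+[F]-[G], \tag{2}$$
where $r\ge s\ge1$ are integers, $P_1,P_2,C$ form the triangle, and $F,G$ lie in the other plane.

Put $p=P_1-C$, $q=P_2-C$ and $e=G-F=rp+sq$. The integers $r,s$ are coprime, because the segment $FG$ has no other integer points. Also $r\ge2$, since otherwise $z$ is short.

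The hull $R$ is the union of the two tetrahedra that omit $G$ and $C$ respectively. Their interiors are disjoint and their volumes are $1/6$ and $(r+s)/6$. The same calculation applies to any relation of the shape (2) in these planes, with positive integers $r,s$ and a lattice basis $p,q$. Thus, among such relations, smaller length means smaller size. If $r$ or $s$ is zero, the relation is planar and again has smaller size.

By coprimality there are nonnegative integers with
$$(r,s)=(r',s')+(r'',s''),\qquad r's''-r''s'=1.$$
In particular $r',s''\ge1$. Put $e'=r'p+s'q$ and $e''=r''p+s''q$, and consider the points
$$K_1=C+p+q,\qquad K_2=K_1-e,\qquad K_3=F+e',\qquad K_4=F+e''.$$
None of them is in $S$.

**Lemma 6:** None of $K_1,\dots,K_4$ belongs to $Q$.

**Proof:** We have the decompositions
$$\begin{aligned}
z&=s\big([P_1]+[P_2]-[C]-[K_1]\big)+\big((r-s)[P_1]+s[K_1]-r[C]+[F]-[G]\big),\\
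z&=\big([P_1]+[P_2]+[F]-[C]-[G]-[K_2]\big)\\
&\qquad+\big((r-1)[P_1]+(s-1)[P_2]+[K_2]-(r+s-1)[C]\big),\\
z&=\big(r'[P_1]+s'[P_2]-(r'+s')[C]+[F]-[K_3]\big)\\
&\qquad+\big(r''[P_1]+s''[P_2]-(r''+s'')[C]+[K_3]-[G]\big).
\end{aligned}$$
The one for $K_4$ is obtained from the last by exchanging single and double primes. All summands are relations that agree with $z$.

In the first decomposition, one summand is a multiple of a short relation. The other has the shape (2), with basis $p,p+q$, and is shorter than $z$. In the second, one summand is short and the other is planar. In the third, both have the shape (2) and are shorter than $z$. So if $K_i\in Q$, Lemma 1(i) gives a reversal that is short or has smaller size. $\square$

**Lemma 7:** Each coordinate excludes at most one of $K_1,\dots,K_4$.

**Proof:** Fix a coordinate and use the same letters for the values in that coordinate. Translate so that $C=0$, and let the interval be $[L,U]$. It contains $0,p,q,F,G$. Up to reflection, there are two cases.

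Suppose that $p,q\ge0$. Then $e',e''\ge0$, so $K_3$ and $K_4$ lie between $F$ and $G$. Also $K_2\le0\le K_1$ and $K_1-K_2=G-F\le U-L$. So $K_1$ and $K_2$ are not both excluded.

Suppose that $p>0>q$. Then $K_1\in[q,p]$. If $e'e''\ge0$, the points $K_3,K_4$ lie between $F$ and $G$, and only $K_2$ can be excluded. If $e'e''<0$, use the identities
$$p=s''e'-s'e'',\qquad q=r'e''-r''e'.$$
They imply $p\ge e'>0>e''\ge q$. Hence $e=e'+e''\in[q,p]$, and so $K_2=p+q-e\in[q,p]$. Finally, $K_4<F<K_3$ and $K_3-K_4\le p-q\le U-L$. So $K_3$ and $K_4$ are not both excluded. $\square$

There are three coordinates and four points, so Lemmas 6 and 7 contradict each other. This proves Theorem 2. $\square$

### 4.3 Counter-examples and the proof of Theorem 1

Every finite set of databases lies in a box, so Theorem 2 gives the equivalences in (i) and (ii).

For the negative claims we use the familiar device of breaking ties on a level set (Taylor and Zwicker, 1995; Han, 2026). Let $f(I)=v\cdot I-t$, with all entries of $v$ positive. Let $\sigma$ be the sign of $f$, except that each zero of $f$ is assigned $1$ or $-1$.

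A1 is clear. Adding observations raises $f$ strictly, so it can switch the ranking only toward $a$, and enough copies of a nonzero database make $f$ positive. Thus A3 holds. For any reversal $z$, the sum $\sum z(I)f(I)$ is zero and has nonnegative terms. So every reversal is supported on the zeros of $f$.

**Example 1:** Let $v=(3,4,5)$ and $t=15$. The zeros are the four databases in the introduction. Their only relation, up to a scalar, is
$$[(5,0,0)]+[(1,3,0)]+[(0,0,3)]-3[(2,1,1)].$$
Assign signs according to its coefficients. Then A2(2) holds and A2(3) fails. This completes (ii). $\square$

**Example 2:** Let $r=k-1\ge2$, and
$$v=(r^2+r-1,\ r^2+r,\ r^2+2r,\ r^2+2r+1),\qquad t=r(r+1)(r+2).$$
Give any further types weight $t+1$, so that they do not occur in a zero of $f$.

Let $(x_1,x_2,x_3,x_4)$ be a zero. Since $(r+3)v_1-t=r^2-3>0$, it has at most $r+2$ observations. Reduction modulo $r+1$ then gives $x_1+x_3\in\{0,r+1\}$.

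If $x_1+x_3=0$, the equation becomes $rx_2+(r+1)x_4=r(r+2)$. The solutions are
$$P_2=(0,r+2,0,0),\qquad G=(0,1,0,r).$$
If $x_1+x_3=r+1$, it becomes $rx_2+(r+1)x_4=x_1\le r+1$. The solutions are
$$F=(0,0,r+1,0),\qquad C=(r,1,1,0),\qquad P_1=(r+1,0,0,1).$$
The vectors $P_1,P_2,F,G$ are linearly independent. So the only relation among the five zeros, up to a scalar, is
$$r[P_1]+[P_2]+[F]-(r+1)[C]-[G].$$
Assign signs according to its coefficients. The shortest integer reversal then has length $r+2=k+1$. This proves (iii). $\square$

The weights were chosen in the spirit of Bresinsky (1975), whose numerical semigroups with four generators need arbitrarily many relations.

### 4.4 Proof of Theorem 3

The inequality $(m-1)(n+1)\le4$ holds when $m=2$ and $n\le3$, which Theorem 1 covers, and when $(m,n)=(3,1)$.

Consider the latter case and the databases $0,\dots,N$, where $N\ge1$. Represent each $\succsim_t$ by utilities, and interpolate linearly between consecutive integers. Let $h_1,h_2,h_3$ be the three cyclic differences of the utilities, so that $h_1+h_2+h_3=0$.

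By Theorem 2, each $h_i$ has the sign of an affine function at the integers. Moving the zero of that function within its unit interval if necessary, we get an affine $g_i$ with the sign of $h_i$ on all of $[0,N]$. It suffices to choose these so that $g_1+g_2+g_3=0$.

If some $h_i$ is identically zero, take the other two $g$'s to be opposite. Otherwise each $h_i$ has at most one zero. If two share a zero, all three do. Their slopes then do not all have the same sign, and positive rescaling gives sum zero. In the remaining cases, at the zero of any $h_i$ the other two have opposite signs.

* Suppose that all three have zeros. The $g_i$ satisfy a linear relation with nonzero coefficients. Evaluating it at the zeros shows that the coefficients have one sign. Rescale.
* Suppose that only $h_1$ and $h_2$ have zeros, and say $h_3>0$. Each of $g_1,g_2$ is negative at the zero of the other, so their slopes have opposite signs. Rescale so that the slopes cancel. Then $g_3=-g_1-g_2$ is a positive constant.
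* Suppose that at most one has a zero. After relabeling, $h_2>0>h_3$ throughout. Take $g_2=M$ and $g_3=-M-g_1$ for large $M$.

For the negative claim, note that a counter-example remains one if we add types that do not affect the rankings. The same is true if we add theories that are always ranked last, in a fixed strict order, since these cannot appear in a balanced list. So it suffices to treat $(m,n)=(2,4)$, $(3,2)$ and $(4,1)$. Example 2 settles the first.

In the other two cases we start from integer-valued affine scores with no three-way ties. We break every tie, always in the same direction for a given pair. A1 holds. So does A3, because each pair taken alone is represented by adding $1/2$ to one of its scores. Summing score differences shows that a balanced list consists of broken ties only. As all comparisons are strict, it remains to show that nonempty balanced lists exist and that they are long.

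**Example 3:** Let $(m,n)=(3,2)$ and $M\ge3$. Write $(x,y)=I-(M,M)$, and use the scores
$$f_a=(M-1)x+y,\qquad f_b=x+(M-1)y,\qquad f_c=1.$$
All three are equal only at $(1/M,1/M)$. Break ties for $a$ over $b$, for $b$ over $c$, and for $c$ over $a$.

A balanced list uses each of these three comparisons the same number $j$ of times, at databases with the same sum. The common mean lies on all three tie lines, so it is $(1/M,1/M)$ and $M$ divides $j$.

A list with $j=M$ exists. For the three comparisons take, respectively, $M-1$ copies of $(0,0)$, $(1,0)$, $(0,1)$, and one copy of $(1,1)$, $(2-M,1)$, $(1,2-M)$. $\square$

**Example 4:** Let $(m,n)=(4,1)$ and $M\ge4$. The theories are $s\in\{0,1,2,M\}$, with scores $f_s(t)=st-s^2$. Theories $s$ and $s'$ tie only at $t=s+s'$, and these six databases are distinct.

The six linear forms
$$w(s)-w(s')+(s+s')\big(v(s)-v(s')\big)$$
in the eight unknowns $(v,w)$ vanish on a three-dimensional space, spanned by the common affine shifts and the scores $f$. So they have a nonzero integer dependency. Break each tie according to the sign of its coefficient, and arbitrarily if the coefficient is zero. The dependency is then a nonempty balanced list.

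In any balanced list, let $x_s$ be the signed number of comparisons of theory 0 with theory $s$. Then
$$x_1+x_2+x_M=0=x_1+2x_2+Mx_M,$$
so $x_2=-(M-1)x_M$. If $x_M\ne0$, the list has at least $M$ comparisons. If $x_M=0$, theory 0 does not appear. Each other theory then has only two ties available, at different databases, and its two balance equations force both multiplicities to vanish. So the list is empty. $\square$

Taking $M>l$ completes the proof of Theorem 3. $\square$

### 4.5 Proofs for Section 3

**Proof of Proposition 1:** On a finite set, the lexicographic use of $f_1,f_2,\dots$ is represented by $\sum_j\varepsilon^jf_j$ for small $\varepsilon>0$.

Conversely, we show by induction that $\dim E+1$ criteria suffice on any nonempty $E\subset\mathbb D$. We may assume that $\sigma$ is not identically zero on $E$. Exhaust $E$ by increasing finite sets, normalize the representing functions on the affine hull of $E$, and take a limit point $f_1\ne0$. Wherever $f_1$ is nonzero on $E$, its sign is $\sigma$. Its zero set in $E$ is empty or has lower dimension, and the induction applies to it.

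For the last claim, suppose that $\sigma=1$ on all databases with at least $N$ observations. If $\sigma\equiv1$, there is nothing to prove. Otherwise take $J$ with $\sigma(J)\le0$, and let $f$ represent $\sigma$ on the databases with at most $2N$ observations. Adding $N$ observations of any one type to $J$ makes $f$ positive, so all slopes of $f$ are positive. Hence $f$ is positive on all larger databases too. $\square$

**Proof of Proposition 2:** By Theorem 1(iii), it suffices to show that an elementary axiom valid for (1) follows from A1 and A2($k$) for some $k$.

Let $\mathcal T$ consist of the sums occurring in the axiom, the variables, and the empty sum. Given a family satisfying A1, an assignment of databases determines a *pattern*: which members of $\mathcal T$ are equal, and the value of $\sigma$ at each. The pattern determines the truth of $\Phi$.

To each pattern attach a linear system in real unknowns $g_1,\dots,g_r,w$. Write $T(g)$ for the sum $T$ with each $I_i$ replaced by $g_i$. The system requires that $T(g)=T'(g)$ whenever $T=T'$ in the pattern, and that $w+T(g)$ have sign $\sigma(T)$.

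If the system is infeasible, Motzkin's theorem gives integer multipliers that depend only on the pattern. They produce a reversal in every assignment with that pattern. There are finitely many patterns, so all these reversals have length at most some $k$.

Now take a family satisfying A1 and A2($k$), and any assignment. Its system is feasible, and so has an integer solution. Choose a linear function $h$ on $\mathbb D$, with positive integer coefficients, that separates the distinct values of the sums in $\mathcal T$. For a large integer $M$, put
$$I_i'=\big(Mh(I_i)+g_i,\ Mh(I_i),\ 0,\dots,0\big).$$
These are databases, since $I_i=0$ implies $g_i=0$. Under the criterion $w+I(1)-I(2)$ they have the same pattern as the original assignment. As $\Phi$ holds for them, it holds for the original. $\square$

**Proof of the Corollary:** Identify a coalition with its vector of class counts, and let $\sigma$ be $1$ on winning vectors and $-1$ on losing ones. An integer reversal lifts to a trade of the same length, and a trade projects to a reversal (Freixas, Freixas and Kurz, 2017, Lemma 4.1).

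With at most three classes, 3-trade robustness and Theorem 2 give an affine function with sign $\sigma$. By monotonicity, a class with a negative coefficient never affects the outcome, and may be given weight zero. So the game is weighted. The converse is immediate.

For four classes, restrict Example 2 to the box $\{0,\dots,r+2\}^4$. The resulting game is monotone, and the box contains all five zeros. $\square$

## 5 References

Beluhov, N. (2026), "Translation Orders on Grids", arXiv:2608.05847.

Bresinsky, H. (1975), "On Prime Ideals with Generic Zero $x_i=t^{n_i}$", *Proceedings of the American Mathematical Society*, **47**, 329–332.

Elgot, C. C. (1961), "Truth Functions Realizable by Single Threshold Organs", in *Switching Circuit Theory and Logical Design*, AIEE, 225–245.

Evans, K., M. Konikoff, J. J. Madden, R. Mathis, and G. Whipple (2001), "Totally Ordered Commutative Monoids", *Semigroup Forum*, **62**, 249–278.

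Freixas, J., M. Freixas, and S. Kurz (2017), "On the Characterization of Weighted Simple Games", *Theory and Decision*, **83**, 469–498. Numbering follows the preprint, arXiv:1603.00329.

Gilboa, I. and D. Schmeidler (2007, 2010), "Simplicity and Likelihood: An Axiomatic Approach", working paper, September 2007; *Journal of Economic Theory*, **145**, 1757–1775. Axiom names follow the working paper.

Han, B. (2026), "Prescribing the Shortest Trade in a Simple Game", arXiv:2612.39748.

Kraft, C. H., J. W. Pratt, and A. Seidenberg (1959), "Intuitive Probability on Finite Sets", *Annals of Mathematical Statistics*, **30**, 408–419.

Scarf, H. E. (1985), "Integral Polyhedra in Three Space", *Mathematics of Operations Research*, **10**, 403–438.

Scott, D. (1964), "Measurement Structures and Linear Inequalities", *Journal of Mathematical Psychology*, **1**, 233–247.

Scott, D. and P. Suppes (1958), "Foundational Aspects of Theories of Measurement", *Journal of Symbolic Logic*, **23**, 113–128.

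Taylor, A. D. and W. S. Zwicker (1992), "A Characterization of Weighted Voting", *Proceedings of the American Mathematical Society*, **115**, 1089–1094.

——— (1995), "Simple Games and Magic Squares", *Journal of Combinatorial Theory, Series A*, **71**, 67–88.
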